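# Shadow Price of the Algebraic Equation in Optimal Control Problems Subject to Differential-Algebraic Equations of Index Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the first-order decrease of the optimal value when the algebraic equation of an index-2 optimal control problem is enforced only up to a tolerance. The dynamics are smooth and affine in the algebraic variable, which obeys a bound that is inactive at the exact solutions. Minimizing sequences are assumed to be compact, and the multipliers to be unique and normal. The decrease can exceed the one predicted by the multiplier of the local minimum principle. It is given exactly by a periodic optimization problem involving the derivative of the multiplier and the Lie brackets of the constraint forces. For tolerances measured in a smooth norm, an algebraic condition is necessary and sufficient for the prediction to be correct. If the adjoint does not annihilate the brackets, the optimal values converge precisely when the product of tolerance and bound tends to zero. In a mechanical example, the multiplier vanishes and the true price is determined by a Cheeger constant.

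**Key Words.** Optimal control, index two differential-algebraic equations, sensitivity analysis, state constraints, Lie brackets, Cheeger constant.

## 1. Introduction

Optimal control problems with differential-algebraic equations (DAEs) of index two arise naturally in mechanics. Maximum principles for them were obtained by Roubíček and Valášek (Ref. 1). Gerdts (Refs. 2, 3) derived a local minimum principle and a representation of the multipliers, and Martens and Gerdts (Ref. 4) analyzed the convergence of discretizations. In Ref. 2, the algebraic equation $g(x)=0$ is posed in $W^{1,\infty}$, and its multiplier $\lambda_g$ acts on the time derivative of the residual.

A tolerance, on the other hand, bounds the residual and not its derivative. It replaces the algebraic equation by a pure state constraint, so the exact and the relaxed problem are both of the type studied in Ref. 2. We ask how much an optimizer gains from the tolerance, and whether $\lambda_g$ measures this gain. The usual sensitivity theorems [Maurer (Ref. 5), Bonnans and Shapiro (Ref. 6)] do not decide this, since the relaxed constraint has no strictly feasible points at tolerance zero.

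We consider DAE systems of the form

$$\dot x(t)=a(x(t),u(t))+B(x(t))y(t),\quad\text{a.e. in }[t_0,t_f],\tag{1}$$

$$0=g(x(t)),\quad\text{in }[t_0,t_f],\tag{2}$$

with $x(t)\in\mathbb R^{n_x}$, $y(t)\in\mathbb R^m$, $u(t)\in\mathbb R^{n_u}$, and $g:\mathbb R^{n_x}\to\mathbb R^m$. Affine dependence on $y$ is the natural setting for the question. For $\dot x_1=y$, $\dot x_2=-y^2$, $0=x_1$, rapid switching between $y=\pm1$ lowers $x_2(t_f)$ by a fixed amount at every tolerance, so no first-order expansion exists.

Let $\mathcal U\subset\mathbb R^{n_u}$ be compact and convex, and let $U_{\rm ad}$ be the set of measurable controls with values in $\mathcal U$. Let $\mathcal Y\subset\mathbb R^m$ be compact and convex with $0\in\operatorname{int}\mathcal Y$. The residual is measured in a norm $|\cdot|_K$ with closed unit ball $K$ and dual norm $|\cdot|_*$. The Euclidean norm is $\|\cdot\|$, and its closed unit ball is $\mathbb B$. Integrals without limits extend over $[t_0,t_f]$. The Lie bracket is $[X_1,X_2]:=X_2'X_1-X_1'X_2$.

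**Problem 1.1.** Exact Problem. Find $x\in W^{1,\infty}$, $y\in L^\infty$, and $u\in U_{\rm ad}$ minimizing

$$J:=\varphi(x(t_f))+\int f_0(x(t),u(t))\,dt$$

subject to (1)–(2), $x(t_0)=x_0$, and $\psi(x(t_f))=0\in\mathbb R^{n_\psi}$. The optimal value is denoted by $V_0$.

**Problem 1.2.** Problem with Tolerance. For $\varepsilon>0$ and $\rho\in[1,\infty]$, replace (2) in Problem 1.1 by

$$|g(x(t))|_K\le\varepsilon\quad\text{in }[t_0,t_f],\qquad y(t)\in\rho\mathcal Y\quad\text{a.e. in }[t_0,t_f].$$

Here, $\rho=\infty$ means that no bound is imposed on $y$. The infimum of $J$ is denoted by $V(\varepsilon,\rho)$.

**Assumption 1.1.** The functions $a,B,g,\varphi,f_0,\psi$ are $C^\infty$, and $g(x_0)=0$. The matrix $M:=g'B$ is nonsingular on $\{g=0\}$. For every $u\in U_{\rm ad}$, the solution $\xi_u$ of (1)–(2) with initial value $x_0$ exists on $[t_0,t_f]$, and all these solutions stay in one compact set $S\subset\{g=0\}$.

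Under the additional Assumption 2.1 below, we prove that $V(\varepsilon,\rho)=V_0-\varepsilon\Pi+o(\varepsilon)$ for fixed finite $\rho$, and we identify the shadow price $\Pi$. The multiplier predicts the price $|\lambda_g(t_f)|_*+\int|\dot\lambda_g|_*\,dt$. In the true price, the integrand is replaced by the value of a periodic optimization problem in $K$. The reason is that the residual can circulate in $\varepsilon K$ at a frequency of order $1/\varepsilon$, which produces a force of order $\varepsilon$ along the constraint manifold.

Several ingredients are known.

- Upper bounds for the effect of a residual on a given initial-value problem belong to the perturbation theory of DAEs; see Hairer et al. (Ref. 7) and Arnold (Ref. 8).
- The drift along Lie brackets caused by fast oscillations is classical [Kurzweil and Jarník (Ref. 9)]. Gauthier and Zakalyukin (Ref. 10) use it for motion planning in thin tubes.
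- Our change of variables follows Goh (Ref. 11) and Bressan and Rampazzo (Ref. 12). Bracket conditions for problems with unbounded inputs are given by Aronna et al. (Ref. 13).
- The reduction of a fast motion to a periodic problem is the averaging idea of Gaitsgory (Ref. 14). Bright (Ref. 15) related planar periodic optimization to Cheeger sets.

To our knowledge, the expansion of the optimal value, the criterion for the validity of the multiplier prediction, and their consequences for mechanical systems are new.

Section 2 describes the multipliers and the effect of a residual. Section 3 studies the periodic problem, and Section 4 contains the expansion. Section 5 decides when the multiplier gives the correct price and treats large bounds. Examples and conclusions follow in Sections 6 and 7.

## 2. Necessary Conditions and Effect of a Residual

Wherever $M$ is nonsingular, define

$$b:=BM^{-1},\qquad y^0(x,u):=-M(x)^{-1}g'(x)a(x,u),\qquad F:=a+By^0.$$

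Then $g'b=I$ and $g'F=0$. With the residual $z:=g(x)$, equation (1) becomes

$$\dot x=F(x,u)+b(x)\dot z,\qquad \dot z=M(x)\big(y-y^0(x,u)\big).\tag{3}$$

In particular, $\dot\xi_u=F(\xi_u,u)$. The columns of $b$ and $B$ are denoted by $b_i$ and $B_i$.

Let $\hat u$ be an optimal control of Problem 1.1, with $\hat x=\xi_{\hat u}$ and $\hat y=y^0(\hat x,\hat u)$. The Hamiltonian of Ref. 2 is

$$\mathcal H:=l_0f_0(x,u)+\big(\lambda_f+g'(x)^\top\lambda_g\big)^\top\big(a(x,u)+B(x)y\big).$$

We call $(l_0,\sigma)$ with $l_0\ge0$ a multiplier of $\hat u$ if the conditions of the local minimum principle hold along $(\hat x,\hat y,\hat u)$:

$$\dot\lambda_f=-\mathcal H_x'^{\top},\qquad 0=\mathcal H_y',\qquad\lambda_f(t_f)^\top=l_0\varphi'+\sigma^\top\psi',\tag{4}$$

$$\mathcal H_u'\,(u-\hat u(t))\ge0\quad\text{for all }u\in\mathcal U,\ \text{a.e. in }[t_0,t_f].\tag{5}$$

**Assumption 2.1.**

(i) Problem 1.1 is feasible. Every sequence $u_k\in U_{\rm ad}$ with $\psi(\xi_{u_k}(t_f))\to0$ and $\limsup J(\xi_{u_k},u_k)\le V_0$ has a subsequence converging in $L^1$.

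(ii) For each optimal control, the multipliers are exactly the nonnegative multiples of one pair $(1,\hat\sigma)$.

(iii) For each optimal control, there is $\theta<1$ with $\hat y(t)\in\theta\mathcal Y$ a.e.

The limits in (i) are optimal controls. Condition (i) holds for a feasible problem if $a$ is affine in $u$ and $f_0=f_1(x)+\alpha\|u\|^2$ with $\alpha>0$. Indeed, a weak $L^2$-limit is then feasible, so the $L^2$-norms converge and the convergence is strong. Condition (ii) is automatic if there is no terminal constraint. Condition (iii) holds if $\mathcal Y$ is large enough.

For an optimal control, let $(\lambda_f,\lambda_g)$ belong to $(1,\hat\sigma)$, and put

$$\ell(t):=-\dot\lambda_g(t),\qquad\Omega_{ij}(t):=-\lambda_f(t)^\top[b_i,b_j](\hat x(t)).\tag{6}$$

The matrix $\Omega(t)$ is skew-symmetric and continuous in $t$. Lemma 2.1 will show that $\lambda_g$ is Lipschitz continuous.

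In the proofs of Sections 2–5, we take $f_0=0$. This is achieved by adding the running cost as a state, which changes neither $\lambda_g$ nor $\Omega$. Let $E(u):=\xi_u(t_f)$, and let $\Phi_u$ be the transition matrix of $F_x'(\xi_u,u)$. Uniformly for $u,u+v\in U_{\rm ad}$,

$$E(u+v)=E(u)+E'(u)v+O(\|v\|_\infty^2),\qquad E'(u)v=\int\Phi_u(t_f,t)F_u'\,v\,dt.\tag{7}$$

If $u_k\to u$ in $L^1$, then $\xi_{u_k}\to\xi_u$ and $\Phi_{u_k}\to\Phi_u$ uniformly, and the kernels in (7) converge in $L^1$.

**Lemma 2.1.** The solution of (4) satisfies

$$\lambda_f(t)^\top=(l_0\varphi'+\sigma^\top\psi')\Phi_{\hat u}(t_f,t),\quad\lambda_g=-b^\top\lambda_f,\quad\dot\lambda_{g,i}=\lambda_f^\top[b_i,F],\quad\mathcal H_u'=\lambda_f^\top F_u'.\tag{8}$$

Moreover, $p:=\lambda_f+g'^\top\lambda_g$ satisfies $p^\top B=0$, and

$$\Omega=-M^{-\top}\Gamma M^{-1},\qquad\Gamma_{kl}:=p^\top[B_k,B_l].\tag{9}$$

**Proof.** The equation $\mathcal H_y'=0$ reads $p^\top B=0$, that is, $\lambda_g=-b^\top\lambda_f$. Since $g'F=0$, substituting $y=y^0(x,u)$ into $\mathcal H$ gives $\lambda_f^\top F(x,u)$ identically. Differentiation of this identity, together with $\mathcal H_y'=0$, gives $\mathcal H_x'=\lambda_f^\top F_x'$ and $\mathcal H_u'=\lambda_f^\top F_u'$. The formula for $\lambda_f$ follows, and $\dot\lambda_{g,i}=\lambda_f^\top(F_x'b_i-b_i'F)$.

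Since $g'b_i$ is constant, $g'[b_i,b_j]=0$. Hence, $\lambda_f$ may be replaced by $p$ in (6). Modulo the range of $B$, the bracket $[b_i,b_j]$ equals $\sum_{k,l}(M^{-1})_{ki}(M^{-1})_{lj}[B_k,B_l]$. This proves (9). □

We call $B$ involutive if all brackets $[B_k,B_l]$ lie in the range of $B$ in a neighborhood of $S$.

**Lemma 2.2.** Let Assumption 1.1 hold. For each sufficiently large $R$, there are $h_0,C>0$ with the following properties. Let $u\in U_{\rm ad}$, $1\le\rho<\infty$, and $\varepsilon\rho\le h_0$. Let $z$ be Lipschitz with $z(t_0)=0$, $|z|_K\le\varepsilon$, and $\|\dot z\|\le R\rho$.

(i) The solution of $\dot x=F(x,u)+b(x)\dot z$, $x(t_0)=x_0$, exists on $[t_0,t_f]$. It satisfies $g(x)=z$, $\|x-\xi_u\|_\infty\le C\varepsilon\rho$, and

$$x(t_f)=E(u)+b(E(u))z(t_f)+\int\Phi_u(t_f,t)\,G(t,\xi_u(t))\,dt+O(\varepsilon^2\rho^2).\tag{10}$$

Here, $G(t,\cdot):=[bz,F(\cdot,u)]+\tfrac12[bz,b\dot z]$, with $z,\dot z,u$ frozen at their values at $t$. The remainder is uniform in $u$ and $z$.

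(ii) Every admissible trajectory of Problem 1.2 with $\varepsilon\rho\le h_0$ is of this form.

(iii) If $B$ is involutive, the second term of $G$ is absent. Assertion (i) then holds with $\rho$ replaced by $1$ and without any bound on $\dot z$. For small $\varepsilon$, it covers all admissible trajectories of Problem 1.2 with $\rho=\infty$.

**Proof.** For small $z\in\mathbb R^m$, let $\Theta(\cdot,z)$ be the time-one map of the vector field $-bz$. The map $P(x):=\Theta(x,g(x))$ is smooth on a compact neighborhood $S_1$ of $S$. We have

$$\Theta(x,z)=x-bz+\tfrac12(bz)'bz+O(\|z\|^3),$$

and this expansion may be differentiated in $x$ and $z$. Put $z=g(x)$ and $\eta=P(x)$, so that $x=\eta+b(\eta)z+O(\|z\|^2)$. From $g'F=0$, we obtain

$$P'(x)F(x,u)=F(x,u)-(bz)'F+O(\|z\|^2)=F(\eta,u)+[bz,F](\eta,u)+O(\|z\|^2).$$

From $g'b=I$, we obtain for $w\in\mathbb R^m$

$$\begin{aligned}P'(x)b(x)w&=\Theta_x'\,bw+\Theta_z'\,w\\&=bw-(bz)'bw-bw+\tfrac12\big((bw)'bz+(bz)'bw\big)+O(\|z\|^2\|w\|)\\&=\tfrac12[bz,bw](\eta)+O(\|z\|^2\|w\|).\end{aligned}$$

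Thus, as long as $x(t)\in S_1$, the curve $\eta(t)=P(x(t))$ satisfies

$$\dot\eta=F(\eta,u)+G(t,\eta)+O(\varepsilon^2\rho),\qquad\eta(t_0)=x_0.$$

Both $G$ and $G_\eta'$ are $O(\varepsilon\rho)$. Gronwall's lemma gives $\eta-\xi_u=O(\varepsilon\rho)$, and hence $x-\xi_u=O(\varepsilon\rho)$. For small $h_0$, the curve $x$ therefore never reaches the boundary of $S_1$. Linearization yields

$$\frac d{dt}(\eta-\xi_u)=F_x'(\xi_u,u)(\eta-\xi_u)+G(t,\xi_u)+O(\varepsilon^2\rho^2).$$

Variation of constants proves (10).

For (ii), take $R$ so large that $\|M(x)(y-y^0(x,u))\|\le R\rho$ for all $x\in S_1$, $y\in\rho\mathcal Y$, $u\in\mathcal U$, and $\rho\ge1$. By (3), the preceding estimate applies up to the first exit from $S_1$, and it excludes such an exit.

In case (iii), $[b_i,b_j]$ lies in the range of $b$ and in the kernel of $g'$, so it vanishes. The flows of the $b_i$ commute, and $P$ is constant along each of them. After shrinking $S_1$, we have $P'b=0$ there. Thus, $\dot z$ does not enter the equation for $\eta$ at all. □

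The next lemma restores the terminal condition at negligible cost.

**Lemma 2.3.** Let Assumptions 1.1 and 2.1 hold, let $\hat u$ be optimal, and put $L:=\varphi+\hat\sigma^\top\psi$. Let $0<h_k\to0$ and $U_{\rm ad}\ni u_k\to\hat u$ in $L^1$. Let $\Psi_k:U_{\rm ad}\to\mathbb R^{n_\psi}$ be $L^\infty$-continuous, with

$$\|\psi(E(u_k))\|\le Ch_k,\qquad\|\Psi_k(u)-\psi(E(u))\|\le Ch_k\quad\text{for all }u\in U_{\rm ad}.$$

Then, for every $\delta>0$ and all large $k$, there is $\tilde u_k\in U_{\rm ad}$ with

$$\Psi_k(\tilde u_k)=0,\qquad\|\tilde u_k-u_k\|_\infty=O(h_k),\qquad L(E(\tilde u_k))\le L(E(u_k))+\delta h_k.$$

**Proof.** Let $\mathcal C\subset\mathbb R\times\mathbb R^{n_\psi}$ be the convex cone generated by $(1,0)$ and the vectors $(L',\psi')E'(\hat u)(u-\hat u)$, $u\in U_{\rm ad}$. By (7)–(8), a pair $(l_0,\sigma)$ lies in the dual cone exactly if $(l_0,l_0\hat\sigma+\sigma)$ is a multiplier. By Assumption 2.1(ii), this means $l_0\ge0$ and $\sigma=0$. So the closure of $\mathcal C$ is the half-space $\{r_0\ge0\}$, and $\mathcal C$ contains its interior.

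Let $e_j$ run through the $2n_\psi$ signed unit vectors, and fix $\delta'>0$. There are $\alpha_j\ge0$ and $u^j\in U_{\rm ad}$ with

$$\alpha_j\psi'E'(\hat u)(u^j-\hat u)=e_j,\qquad\alpha_jL'E'(\hat u)(u^j-\hat u)\le\delta'.$$

For $r\in\mathbb R^{n_\psi}$, put $r_j:=\max\{0,e_j^\top r\}$ and

$$u_k(r):=u_k+\sum_jr_j\alpha_j(u^j-u_k).$$

For $\|r\|\le3Ch_k$ and large $k$, this control lies in $U_{\rm ad}$. By (7), uniformly for such $r$,

$$\psi(E(u_k(r)))=\psi(E(u_k))+r+o(h_k),\qquad L(E(u_k(r)))\le L(E(u_k))+\delta'\sum_jr_j+o(h_k).$$

Hence, $r\mapsto r-\Psi_k(u_k(r))$ maps the ball of radius $3Ch_k$ continuously into itself. Brouwer's theorem gives a fixed point. The assertion follows if $\delta'$ was chosen small enough. □

## 3. Cell Problem

A datum is a triple $D=(\ell,\Omega,W)$, where $\ell\in\mathbb R^m$, the matrix $\Omega$ is skew-symmetric, and $W\subset\mathbb R^m$ is compact and convex with $0\in\operatorname{int}W$. A loop is a Lipschitz curve $\zeta:[0,T]\to\mathbb R^m$, with arbitrary $T>0$, such that $\zeta(0)=\zeta(T)$ and $\zeta'\in W$ a.e. Define

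$$\Lambda_D(\zeta,w):=\ell^\top\zeta+\tfrac12\zeta^\top\Omega w,\qquad c(D):=\sup_{\text{loops in }K}\frac1T\int_0^T\Lambda_D(\zeta,\zeta')\,ds.\tag{11}$$

Constant loops show that $c(D)\ge|\ell|_*$, with equality if $\Omega=0$. Small circles show that $c(0,\Omega,W)>0$ if $\Omega\neq0$. A change of time gives

$$c(\ell,\Omega,\rho W)=\rho\,c(\ell/\rho,\Omega,W).\tag{12}$$

Fix $0<r\le R$. Let $\mathcal D$ be the set of data with $\|\ell\|,\|\Omega\|\le R$ and $r\mathbb B\subset W\subset R\mathbb B$. It is compact for the metric $d$ that adds the distances of the three components, with the Hausdorff distance for $W$. In this section, $C$ depends only on $r,R,K$, and $t_f-t_0$.

**Lemma 3.1.** Let $D\in\mathcal D$ and $\tau>0$. Let $\zeta:[\alpha,\beta]\to K$ be Lipschitz, and put $w:=\tau\dot\zeta$. Then,

$$\int_\alpha^\beta\Lambda_D(\zeta,w)\,dt\le(\beta-\alpha)c(D)+C\int_\alpha^\beta\operatorname{dist}(w,W)\,dt+C\tau.\tag{13}$$

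Moreover, $c$ is Lipschitz continuous on $\mathcal D$.

**Proof.** Put $\chi:=1+\operatorname{dist}(w,W)/r$, so that $w\in\chi W$. In the time $s=\tau^{-1}\int_\alpha^t\chi$, the curve has velocity $w/\chi\in W$. Close it by a segment traversed at speed $r$, which takes a bounded time. By (11),

$$\int_\alpha^\beta\big(\chi\,\ell^\top\zeta+\tfrac12\zeta^\top\Omega w\big)\,dt\le c(D)\int_\alpha^\beta\chi\,dt+C\tau.$$

Since $\ell^\top\zeta$ and $c(D)$ are bounded, (13) follows. Now apply (13) with $\tau=1$ to many repetitions of a loop for another datum $\tilde D$. This gives $c(\tilde D)\le c(D)+Cd(D,\tilde D)$. □

**Lemma 3.2.** Let $D=(\ell,\Omega,W):[t_0,t_f]\to\mathcal D$ be measurable, and let $0<\tau_k\to0$. For Lipschitz curves $\zeta_k:[t_0,t_f]\to K$, write $w_k:=\tau_k\dot\zeta_k$.

(i) If the $w_k$ are uniformly bounded and $\int\operatorname{dist}(w_k,W(t))\,dt\to0$, then

$$\limsup_k\int\Lambda_{D(t)}(\zeta_k,w_k)\,dt\le\int c(D(t))\,dt.$$

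(ii) Let $\delta\in(0,1)$ and $\zeta^*\in K$. For large $k$, there are $\zeta_k$ with $\zeta_k(t_0)=0$, $\zeta_k(t_f)=\zeta^*$, and $w_k(t)\in(1-\delta)W(t)$ a.e., such that

$$\liminf_k\int\Lambda_{D(t)}(\zeta_k,w_k)\,dt\ge\int c(D(t))\,dt-C\delta.$$

**Proof.** The map $D$ can be approximated in $L^1$ by step functions $\bar D=(\bar\ell,\bar\Omega,\bar W)$ with values in $\mathcal D$. For (i), apply (13) on each interval of constancy of $\bar D$. Then let $k\to\infty$, and afterwards let $\bar D\to D$.

For (ii), choose $\bar D$ with $\int d(D,\bar D)\,dt\le\delta^2r$. Outside a set $N$ of measure at most $\delta$, we have $d(D,\bar D)\le\delta r$, and hence $\bar W\subset(1+\delta)W$. Put $\chi:=(1-\delta)^2$ outside $N$ and $\chi:=(1-\delta)r/R$ on $N$. Then,

$$\chi(t)\bar W(t)\subset(1-\delta)W(t),\qquad\int(1-\chi)\,dt\le C\delta.$$

On an interval $[\alpha,\beta]$ of constancy of $\bar D$, use the time $s=\tau_k^{-1}\int_\alpha^t\chi$. Its range has length tending to infinity. Fix a loop in $K$ that attains $c(\bar D)$ up to $\delta$.

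In the time $s$, move from $0$ to this loop at speed $r$, and repeat the loop as often as time permits. Then return to $0$ at speed $r$, or go to $\zeta^*$ if the interval is the last one, and wait there. All but a bounded amount of $s$-time is spent in complete loops. The resulting curve satisfies $w_k\in\chi\bar W$ and

$$\int_\alpha^\beta\big(\chi\,\bar\ell^\top\zeta_k+\tfrac12\zeta_k^\top\bar\Omega w_k\big)\,dt\ge(c(\bar D)-\delta)\int_\alpha^\beta\chi\,dt-O(\tau_k).$$

Sum over the intervals. Replacing $\chi$ by $1$ and $\bar D$ by $D$ costs at most $C\delta$. □

For $m=2$, let $h(K)$ be the Cheeger constant, i.e., the infimum of perimeter divided by area over subsets of $K$. It is attained by a convex subset. Its value is $2$ for the unit disc and $(2+\sqrt\pi)/2$ for the square $[-1,1]^2$; see Ref. 16. The next lemma is in the spirit of Ref. 15.

**Lemma 3.3.** If $m=2$, then $c(0,\Omega,\rho\mathbb B)=\rho\,|\Omega_{12}|/h(K)$.

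**Proof.** The integral in (11) equals $\Omega_{12}\int_K n$, where $n$ is the winding number of the loop. The function $n$ vanishes outside $K$, and its total variation is at most the length of the loop, hence at most $\rho T$. The coarea formula gives $\int_K|n|\le\rho T/h(K)$. Equality is attained by traversing the boundary of the optimal convex subset at speed $\rho$, with the appropriate orientation. □

## 4. Expansion of the Optimal Value

The multiplier rule associates with a residual $z$ the gain $\int\lambda_g^\top\dot z\,dt$; compare Ref. 2, Eq. (14). Integration by parts shows that the supremum of this gain over $|z|_K\le\varepsilon$, $z(t_0)=0$, is $\varepsilon\Pi_0(\hat u)$, where

$$\Pi_0(\hat u):=|\lambda_g(t_f)|_*+\int|\dot\lambda_g(t)|_*\,dt.$$

With $\ell,\Omega$ from (6) and $M(t):=M(\hat x(t))$, define

$$W_\rho(t):=M(t)\big(\rho\mathcal Y-\hat y(t)\big),$$

$$\Pi(\hat u,\rho):=|\lambda_g(t_f)|_*+\int c\big(\ell(t),\Omega(t),W_\rho(t)\big)\,dt,$$

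$$\Pi_\infty(\hat u):=\int c\big(0,\Omega(t),M(t)\mathcal Y\big)\,dt.$$

We always have $\Pi(\hat u,\rho)\ge\Pi_0(\hat u)$. All maxima below are taken over the optimal controls of Problem 1.1.

**Theorem 4.1.** Shadow Price. Let Assumptions 1.1 and 2.1 hold.

(i) For fixed $\rho\in[1,\infty)$, as $\varepsilon\downarrow0$,

$$V(\varepsilon,\rho)=V_0-\varepsilon\max_{\hat u}\Pi(\hat u,\rho)+o(\varepsilon).$$

(ii) As $\rho\to\infty$ and $\varepsilon\rho\to0$,

$$V(\varepsilon,\rho)=V_0-\varepsilon\rho\max_{\hat u}\Pi_\infty(\hat u)+o(\varepsilon\rho).$$

**Proof.** Consider sequences with $h_k:=\varepsilon_k\rho_k\to0$ and $1/\rho_k\to\nu\in[0,1]$. Put $\tau_k:=\varepsilon_k/\rho_k$ and $V_k:=V(\varepsilon_k,\rho_k)$. For an optimal control $\hat u$, define

$$D(t):=\big(\nu\ell(t),\ \Omega(t),\ M(t)(\mathcal Y-\nu\hat y(t))\big),\qquad Q(\hat u):=\nu|\lambda_g(t_f)|_*+\int c(D(t))\,dt.$$

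By Assumption 2.1(iii), $\mathcal Y-\nu\hat y(t)\supset(1-\theta)\mathcal Y$. So $D$ takes its values in a set $\mathcal D$ as in Section 3. In view of (12), both assertions follow from

$$(V_0-V_k)/h_k\to\max_{\hat u}Q(\hat u).\tag{14}$$

(a) *Change of the cost.* Let $u_k\to\hat u$ in $L^1$, where $\hat u$ is optimal, and put $L=\varphi+\hat\sigma^\top\psi$. Let $x_k$ be the trajectory of Lemma 2.2 for $u_k$ and a residual $z_k=\varepsilon_k\zeta_k$. The functions $w_k:=\tau_k\dot\zeta_k=\dot z_k/\rho_k$ are uniformly bounded.

Insert (10) into the Taylor expansion of $L$ at $E(u_k)$. The row vectors $L'(E(u_k))\Phi_{u_k}(t_f,t)$ converge uniformly to $\lambda_f(t)^\top$, and the brackets along $(\xi_{u_k},u_k)$ converge in $L^1$. By (6) and (8),

$$L(x_k(t_f))=L(E(u_k))-h_kI_k+o(h_k),\tag{15}$$

where

$$I_k:=\nu\lambda_g(t_f)^\top\zeta_k(t_f)+\int\Lambda_{D(t)}(\zeta_k,w_k)\,dt.$$

(b) *Upper bound for $V_k$.* Fix an optimal $\hat u$ and $\delta\in(0,1)$. Choose $\zeta^*\in K$ with $\lambda_g(t_f)^\top\zeta^*=|\lambda_g(t_f)|_*$, and take $\zeta_k$ from Lemma 3.2(ii). Then, $\liminf I_k\ge Q(\hat u)-C\delta$.

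Let $\Psi_k(u)$ be the value of $\psi$ at the endpoint of the trajectory with control $u$ and residual $z_k=\varepsilon_k\zeta_k$. By Lemma 2.2, Lemma 2.3 applies to $\Psi_k$ and the constant sequence $\hat u$. It yields controls $u_k$ with

$$\Psi_k(u_k)=0,\qquad\|u_k-\hat u\|_\infty\to0,\qquad L(E(u_k))\le V_0+\delta h_k.$$

The corresponding algebraic variable is $y_k=y^0(x_k,u_k)+M(x_k)^{-1}\dot z_k$. Thus,

$$y_k/\rho_k=\nu\hat y+M(t)^{-1}w_k+o(1)\quad\text{in }L^\infty.$$

The leading term lies in $(1-\delta)\mathcal Y+\delta\nu\hat y\subset(1-\delta+\delta\theta)\mathcal Y$, which is a compact subset of $\operatorname{int}\mathcal Y$. Hence, $(x_k,y_k,u_k)$ is admissible for Problem 1.2 for large $k$, and its cost is $L(x_k(t_f))$. Using (15) and letting $\delta\downarrow0$, we obtain

$$\liminf_k\,(V_0-V_k)/h_k\ge Q(\hat u).$$

(c) *Lower bound for $V_k$.* We have $V_k\le V_0$, and $V_k>-\infty$ for large $k$ by Lemma 2.2. Let $(x_k,y_k,u_k)$ be admissible with cost $V_k+o(h_k)$. Lemma 2.2 gives $x_k(t_f)=E(u_k)+O(h_k)$. Therefore,

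$$\psi(E(u_k))=O(h_k),\qquad\limsup_k\varphi(E(u_k))\le V_0.$$

By Assumption 2.1(i), every subsequence has a further subsequence along which $u_k$ converges in $L^1$ to an optimal control $\hat u$. We argue along such a subsequence.

Apply Lemma 2.3 with $\Psi_k=\psi\circ E$. The corrected controls are feasible for Problem 1.1, so $V_0\le L(E(u_k))+\delta h_k$ for every $\delta>0$ and large $k$. Now (15) gives

$$\varphi(x_k(t_f))\ge V_0-h_kI_k-o(h_k).\tag{16}$$

By (3), $w_k=M(x_k)\big(y_k/\rho_k-y^0(x_k,u_k)/\rho_k\big)$ with $y_k/\rho_k\in\mathcal Y$. So the distance of $w_k(t)$ from $M(t)(\mathcal Y-\nu\hat y(t))$ tends to zero in $L^1$. Lemma 3.2(i) yields $\limsup I_k\le Q(\hat u)$.

(d) Apply (c) to a subsequence realizing $\limsup(V_0-V_k)/h_k$. This upper limit is then at most $Q(\hat u)$ for some optimal $\hat u$. Together with (b), this proves (14) and shows that the maximum is attained. □

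Whenever the price exceeds the prediction, nearly optimal solutions must oscillate.

**Corollary 4.1.** Let Assumptions 1.1 and 2.1 hold. Let $\rho<\infty$ satisfy $\max\Pi(\hat u,\rho)>\max\Pi_0(\hat u)$. Let $\varepsilon_k\downarrow0$, and let $(x_k,y_k,u_k)$ be admissible for Problem 1.2 with cost $V(\varepsilon_k,\rho)+o(\varepsilon_k)$. Then,

$$\liminf_k\int\Big\|\frac d{dt}g(x_k(t))\Big\|\,dt>0,$$

and no subsequence of $y_k$ converges in $L^1$.

**Proof.** Suppose that $\dot z_k\to0$ in $L^1$ along a subsequence. Then, in part (c) above, $\limsup I_k\le\Pi_0(\hat u)/\rho$. Thus, (16) contradicts Theorem 4.1(i).

If $y_k$ converges in $L^1$ along a subsequence, then so does $\dot z_k$ along a further subsequence, by (3). The limit is zero because $z_k\to0$ uniformly. This has just been excluded. □

## 5. Validity of the Multiplier Prediction

**Theorem 5.1.** Criterion. Let Assumptions 1.1 and 2.1 hold, let $\hat u$ be optimal, and let $\rho\in[1,\infty)$. Suppose that the norm $|\cdot|_K$ is differentiable away from the origin. Then, $\Pi(\hat u,\rho)=\Pi_0(\hat u)$ if and only if, for almost every $t$, there is $\pi\in\mathbb R^m$ with

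$$\Omega(t)=\pi\,\ell(t)^\top-\ell(t)\,\pi^\top,\qquad\pi^\top w\le1\quad\text{for all }w\in W_\rho(t).\tag{17}$$

The condition is sufficient for every norm.

**Proof.** We show, for a fixed datum $(\ell,\Omega,W)$, that (17) characterizes the equality $c=|\ell|_*$. For $\ell=0$, both statements mean $\Omega=0$.

Let $\ell\ne0$, and choose $\zeta^*\in K$ with $\ell^\top\zeta^*=|\ell|_*$. The integral $\int_0^T\zeta^\top\Omega\zeta'\,ds$ over a loop is invariant under translations. Hence, $c=|\ell|_*$ if and only if

$$A(\xi):=\int_0^T\big(\ell^\top\xi+\tfrac12\xi^\top\Omega\xi'\big)\,ds\le0$$

for all loops $\xi$ in $K-\zeta^*$. If $\Omega=\pi\ell^\top-\ell\pi^\top$, integration by parts gives

$$A(\xi)=\int_0^T(\ell^\top\xi)(1-\pi^\top\xi')\,ds.\tag{18}$$

Since $\ell^\top\xi\le0$ on $K-\zeta^*$, condition (17) is sufficient.

Conversely, let $c=|\ell|_*$. By differentiability of the norm, the open sets $(\operatorname{int}K-\zeta^*)/\alpha$ exhaust the half-space $\{\ell^\top\xi<0\}$ as $\alpha\downarrow0$. Replacing $\xi(s)$ by $\alpha\xi(s/\alpha)$ preserves the velocities and multiplies $A$ by $\alpha^2$. So $A\le0$ for all loops in the open half-space. By translation and continuity, the same holds in the closed half-space.

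Loops in the hyperplane $\ell^\perp$ can be traversed slowly in either direction. Hence, the skew form $\Omega$ vanishes on $\ell^\perp\times\ell^\perp$. It follows that $\Omega=\pi\ell^\top-\ell\pi^\top$ for some $\pi$, which is determined up to a multiple of $\ell$.

Let $w\in W\cap\ell^\perp$. Consider the loop through $0$, $-\ell$, $-\ell+T_1w$, and $T_1w$. Traverse the second side with velocity $w$ and the other sides at a fixed small speed. The last side contributes nothing to (18), so

$$A=-\|\ell\|^2\,T_1\,(1-\pi^\top w)+O(1)\quad\text{as }T_1\to\infty.$$

Thus, $\pi^\top w\le1$. On $\ell^\perp$, the functional $\pi$ is therefore dominated by the Minkowski functional of $W$. The Hahn–Banach theorem gives a dominated extension to $\mathbb R^m$. This extension differs from $\pi$ by a multiple of $\ell$, and it satisfies (17). □

**Remark 5.1.** Suppose that $\Omega(t)$ does not vanish on $\ell(t)^\perp\times\ell(t)^\perp$ for $t$ in a set of positive measure. Then, for a smooth norm, $\Pi>\Pi_0$ however tight the inactive bound on $y$ is.

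For $m=2$, a smooth norm, and $W=r\mathbb B$, condition (17) is the threshold $r|\Omega_{12}|\le\|\ell\|$.

The smoothness of the norm matters. For the maximum norm, $\ell^\top\xi\le-\min_i|\ell_i|\sum_i|\xi_i|$ on $K-\zeta^*$. Hence, $c=|\ell|_*$ as soon as $|(\Omega w)_j|\le2\min_i|\ell_i|$ for all $j$ and all $w\in W$.

**Theorem 5.2.** Large Bounds. Let Assumptions 1.1 and 2.1 hold.

(i) Suppose that $\Omega\not\equiv0$ for some optimal control. Let $\varepsilon_k\downarrow0$ and $\rho_k\in[1,\infty]$. Then, $V(\varepsilon_k,\rho_k)\to V_0$ if and only if $\varepsilon_k\rho_k\to0$. In particular,

$$\lim_{\varepsilon\downarrow0}V(\varepsilon,\infty)<V_0.$$

(ii) If $B$ is involutive, then, uniformly in $\rho\in[1,\infty]$,

$$V(\varepsilon,\rho)=V_0-\varepsilon\max_{\hat u}\Pi_0(\hat u)+o(\varepsilon).$$

**Proof.** (i) If $\varepsilon_k\rho_k\to0$, apply (14) to subsequences along which $1/\rho_k$ converges.

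For the converse, note that $\gamma_0:=\frac12\max\Pi_\infty>0$, because $\Omega$ is continuous. By Theorem 4.1(ii), there are $\rho_1\ge1$ and $h_1>0$ such that

$$V(\varepsilon,\rho)\le V_0-\gamma_0\varepsilon\rho\quad\text{whenever }\rho\ge\rho_1\text{ and }\varepsilon\rho\le h_1.$$

Suppose that $\varepsilon_k\rho_k\ge h$ along a subsequence, where $0<h\le h_1$. Since $V$ is nonincreasing in $\rho$, we get for large $k$

$$V(\varepsilon_k,\rho_k)\le V(\varepsilon_k,h/\varepsilon_k)\le V_0-\gamma_0h.$$

(ii) Here, $\Omega=0$, so Theorem 4.1(i) gives the expansion for $\rho=1$. By monotonicity in $\rho$, it remains to bound $V(\varepsilon,\infty)$ from below. By Lemma 2.2(iii), the derivation of (15) and (16) remains valid for $\rho=\infty$, with $h_k=\varepsilon_k$ and

$$I_k=\lambda_g(t_f)^\top\zeta_k(t_f)+\int\ell^\top\zeta_k\,dt\le\Pi_0(\hat u).$$

This proves the assertion. □

## 6. Examples

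Consider a system of unit masses with holonomic constraints $\gamma(q)=0$, where $\gamma'$ has full rank on $\mathcal Q:=\{\gamma=0\}$. Its Gear-Gupta-Leimkuhler (GGL) formulation (Ref. 17) is

$$\dot q=v-\gamma'(q)^\top y_2,\qquad\dot v=k(q,v,u)-\gamma'(q)^\top y_1,\qquad0=\gamma'(q)v,\qquad0=\gamma(q).\tag{19}$$

The matrix $M$ is block triangular with diagonal blocks $-\gamma'\gamma'^\top$. Write $p=(p_q,p_v)$ for the vector in Lemma 2.1. Since $p^\top B=0$, both $p_q$ and $p_v$ are tangent to $\mathcal Q$. For a tangent vector $e$, define the matrix

$$\omega(e)_{ij}:=\nabla\gamma_i^\top\gamma_j''\,e.$$

Its $j$th column describes the normal part of the derivative of $\nabla\gamma_j$ in the direction $e$.

**Lemma 6.1.** For system (19), $\Omega(t)=0$ if and only if $\omega(p_v(t))=0$ and $\omega(p_q(t))$ is symmetric. All brackets $[B_k,B_l]$ lie in the range of $B$ on $\{g=0\}$ if and only if $\omega$ vanishes identically, i.e., the gradients $\nabla\gamma_j$ are parallel in the normal bundle of $\mathcal Q$.

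**Proof.** Up to sign, the columns of $B$ are $X_i=(\nabla\gamma_i,0)$ and $Y_i=(0,\nabla\gamma_i)$. We have

$$[Y_i,Y_j]=0,\qquad[X_i,Y_j]=(0,\gamma_j''\nabla\gamma_i),\qquad[X_i,X_j]=(\gamma_j''\nabla\gamma_i-\gamma_i''\nabla\gamma_j,\,0).$$

Pairing with $p$ gives $0$, $\omega(p_v)_{ij}$, and $\omega(p_q)_{ij}-\omega(p_q)_{ji}$. The first assertion follows from (9). The second follows by pairing with arbitrary pairs of tangent vectors. □

In Examples 6.1 and 6.2, Assumptions 1.1 and 2.1 are supposed to hold.

**Example 6.1.** Pendulum. For $\gamma=\|q\|^2-1$, we have $\gamma''\nabla\gamma=2\nabla\gamma$ everywhere. So $B$ is involutive for the pendulum equations used in Ref. 2. By Theorem 5.2(ii), the multiplier gives the exact price, even without a bound on $y$. The same holds for any single constraint written with the signed distance function, since then $\gamma''\nabla\gamma=0$.

**Example 6.2.** Ellipse and Double Pendulum. Let $k=k_0(q,v)+u$, $f_0=\|u\|^2$, and $0\in\mathcal U$. By (5), $\hat u$ is the projection of $-p_v/2$ onto $\mathcal U$. Thus, $\hat u$ is continuous, and $\hat u(t)\ne0$ implies $p_v(t)\neq0$.

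For the ellipse $\gamma=q_1^2/\alpha^2+q_2^2/\beta^2-1$ with $\alpha^2\ne\beta^2$, the vector $\gamma''\nabla\gamma$ is normal only at the four vertices.

For the planar double pendulum with mass points $q^1,q^2$, put $d:=q^2-q^1$ and

$$\gamma_1=\tfrac12(\|q^1\|^2-1),\qquad\gamma_2=\tfrac12(\|d\|^2-1).$$

Let $\mathsf J$ be the rotation by a right angle. The tangent vectors are $e=(\alpha\mathsf Jq^1,\ \alpha\mathsf Jq^1+\beta\mathsf Jd)$, and

$$\omega(e)_{21}=-\alpha\,d^\top\mathsf Jq^1,\qquad\omega(e)_{12}=-\beta\,(q^1)^\top\mathsf Jd.$$

Hence, $\omega(e)\ne0$ for $e\ne0$ unless the links are collinear.

Suppose that an optimal control is nonzero at a single instant at which the mass is not at a vertex, respectively the links are not collinear. Then, Theorem 5.2(i) applies. Without a bound on $y$, the optimal values with tolerance do not converge to $V_0$.

For the double pendulum, no other choice of $\gamma$ makes $\omega$ vanish identically. By the Ricci equation, a parallel normal frame would force the shape operators of $\mathcal Q$ to commute. But the second fundamental forms for $\nabla\gamma_1$ and $\nabla\gamma_2$ are $-\alpha^2$ and $-\beta^2$, while the metric is $2\alpha^2+\beta^2+2\alpha\beta\,d^\top q^1$. The shape operators therefore commute only where $d^\top q^1=0$.

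**Example 6.3.** A Zero Multiplier with a Positive Price. A bead on a straight vertical wire is described by (19) with

$$\gamma(q)=q_2e^{\kappa q_1},\qquad k=(u-1,\,0)^\top,\qquad\mathcal U=[-2,2].$$

The parameter $\kappa$ affects only the way in which the wire is written. We minimize $\frac12\int_0^1u^2\,dt$ subject to $q(0)=v(0)=0$ and $q_1(1)=v_1(1)=0$, and we take $\mathcal Y=\mathbb B$.

The exact DAE gives $q_2=v_2=0$, $y=0$, and $\ddot q_1=u-1$. Feasibility requires $\int_0^1u\,dt=1$. So the unique solution is $\hat u=1$, $\hat x=0$, and $V_0=1/2$.

Conditions (4)–(5) force $\sigma=(0,-l_0)$. For $l_0=1$, they give

$$\lambda_f=(0,0,-1,0)^\top,\qquad\lambda_g=0,$$

in the coordinates $(q_1,q_2,v_1,v_2)$. Assumptions 1.1 and 2.1 hold, and the predicted price is $\Pi_0=0$.

Along the solution, $M=-I$ and $\omega(p_v)=-\kappa$, so $|\Omega_{12}|=|\kappa|$. Theorem 4.1 and Lemma 3.3 yield

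$$V(\varepsilon,\rho)=\frac12-\frac{|\kappa|\rho}{h(K)}\,\varepsilon+o(\varepsilon).$$

The price is $|\kappa|\rho/2$ for a Euclidean tolerance, and $2|\kappa|\rho/(2+\sqrt\pi)$ for componentwise tolerances. The position and velocity residuals circulate along the boundary of the Cheeger set of $\varepsilon K$, and the resulting mean force carries part of the weight of the bead.

## 7. Conclusions

For smooth index-2 problems that are affine in the algebraic variable and satisfy Assumptions 1.1 and 2.1, the shadow price of the algebraic equation can be computed from the adjoints of the local minimum principle. It depends on the multiplier $\lambda_g$, but also on the bracket matrix $\Omega$, on the shape of the tolerance region, and on a bound that is inactive in the exact problem. In GGL formulations, the additional term comes from the normal connection of the configuration manifold, expressed in the frame of the constraint gradients. It is absent for the simple pendulum and present for the double pendulum.

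Additional state constraints and mixed control-state constraints have not been treated. Neither has the case of unbounded $y$ in which $\Omega$ vanishes along all optimal solutions although $B$ is not involutive.
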